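\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bX}{\bm{X}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\title{\bf Deep regression with an estimated likelihood:\\
a short proof of a corrected risk bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zhou and Lin fit a feedforward neural network by maximizing a likelihood
whose error density is a kernel estimate built from the residuals. Their main
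theorem bounds the excess risk by an entropy term, the approximation error and
the squared bandwidth $h^2$. The statement in their preprint needs correction.
Read literally, its condition on the error density is satisfied by no density,
and under the natural weaker reading the bound is false. We give a short,
self-contained proof of a corrected theorem. For errors with mean zero, finite
variance and a quadratic bound on the Kullback--Leibler divergence between
translates, the original bound holds once the intercept is fitted, provided that
$nh^4\ge\log n$. For smaller bandwidths it holds with one further term, which
tends to zero whenever $nh\to\infty$. Examples show that, for general bounded
function classes, the intercept and some restriction on $h$ are both needed. The
proof integrates the estimated likelihood by counting the cycles of a random
mapping, and then applies the Cauchy--Schwarz and Jensen inequalities. It needs
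no concentration inequality and no convergence of the kernel estimator.
\end{abstract}

\noindent{\it Keywords:} Estimated likelihood, excess risk, Hellinger affinity,
kernel density estimation, neural network, random mapping.

\section{Introduction}

Let $(\bX_i,Y_i)$, $i=1,\dots,n$, be independent observations from the
regression model
\begin{equation}\label{model}
Y=g^*(\bX)+\epsilon,
\end{equation}
in which $\bX\in[0,1]^d$ and the error $\epsilon$ is independent of $\bX$ with
density $f$. Both $g^*$ and $f$ are unknown, and the aim is to estimate $g^*$.

Least squares over a class of feedforward neural networks (FNN) attains nearly
minimax rates in this model \citep{schmidt2020,jiao2023}, but it makes no use of
the shape of $f$. A long-standing alternative is to estimate $f$ from residuals
and maximize the resulting likelihood; see \citet{wolsztynski2005} and
\citet{yao2013} for parametric models and \citet{linton2007} for local
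smoothing. This amounts to minimizing an estimate of the Shannon entropy of the
residuals. For the R\'enyi entropy of order two, the criterion reduces to an
average over pairs of observations, and \citet{hu2013} and \citet{fan2016}
obtained rates of convergence for $g^*$ up to an additive constant.

\citet{wang2023} brought the estimated likelihood to FNN. Their main result,
Theorem~2 of that paper, asserts that estimating $f$ costs little more than the
squared bandwidth. The difficulty is that the criterion contains the logarithm
of a random denominator, which changes with the candidate function and can be
very small. In more recent work, \citet{kengne2026} treat the Shannon criterion
for dependent data with $f$ known, and describe the case of a kernel estimate of
$f$ as a remaining challenge.

This paper gives a short route to the bound of \citet{wang2023}. We do not prove
their statement word for word, except in an empty sense: depending on how one of
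its conditions is read, it is vacuous or false
(Proposition~\ref{prop}). Theorem~\ref{main} keeps their criterion, their
covering number and their range of bandwidths, and puts no logarithmic factor on
any of their terms. It replaces the defective condition, asks for a nonnegative
kernel with mild regularity, adjusts the intercept, and adds a remainder which
$h^2$ absorbs unless $h$ is small. Our comments concern the arXiv preprint. We
have not seen the journal text or the supplement to which the preprint defers
its proofs, and we use no result from any of them.

The main idea is to regard the estimated likelihood as one function on $\mbR^n$,
evaluated at the vector of residuals, and to use only its integral. Bounding a
risk through a Hellinger affinity and a sum over a net goes back to
\citet{barron1991}; see also \citet{zhang2006}. The integral of a fitted
likelihood is the complexity measure of \citet{shtarkov1987}, which
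\citet{grunwald2019} connected to excess risk. Swapping observations with a
second sample is due to \citet{vapnik1971}, and pairwise differences of $g-g^*$
appear in \citet{hu2013} and \citet{fan2016}. We have not found two steps
elsewhere: the bound on the integral by a cycle count (Lemma~\ref{integral}), and
the use of the swaps inside the affinity, which makes all other properties of
the likelihood irrelevant there (Lemma~\ref{swap}).

Section~2 defines the estimator. Section~3 states the conditions and results and
compares them with the original ones, and Section~4 lists what remains open. All
proofs are in the Supplementary Material, which follows the references.

\section{Method}

Let $\mcG$ be a class of uniformly bounded measurable functions on $[0,1]^d$. In
\citet{wang2023} it consists of the ReLU networks of a given architecture that
are bounded by $\mcB$. The architecture will play no role here. For a kernel $K$
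and a bandwidth $h$, write $K_h(t)=K(t/h)/h$. With residuals
$r_i(g)=Y_i-g(\bX_i)$, the estimator in equation~(8) of that paper is
\begin{equation}\label{est}
\hat g\in\arg\min_{g\in\mcG}\hat\mcR_n(g),\qquad
\hat\mcR_n(g)=-\frac1n\sum_{i=1}^n
\log\Big\{\frac1n\sum_{j=1}^nK_h\big(r_j(g)-r_i(g)\big)\Big\}.
\end{equation}
Throughout, $\hat g$ is any measurable choice of minimizer.

Only differences of residuals enter \eqref{est}, so
$\hat\mcR_n(g+a)=\hat\mcR_n(g)$ for every constant $a$. The intercept must
therefore be fitted separately. As is customary for entropy criteria
\citep{fan2016}, we add the mean residual:
\begin{equation}\label{centred}
\tilde g=\hat g+\frac1n\sum_{i=1}^n r_i(\hat g).
\end{equation}

\section{Large sample properties}

The risk of $g$ is $\mcR(g)=\mbE\{-\log f(Y-g(\bX))\}$. Its excess risk is
\begin{equation}\label{excess}
\mcR(g)-\mcR(g^*)=\mbE\,D\big(g(\bX)-g^*(\bX)\big),\qquad
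D(t)=\mbE\log\frac{f(\epsilon)}{f(\epsilon-t)}\ge0 .
\end{equation}
Let $\mcN_{2n}$ be the largest, over $\bm x_1,\dots,\bm x_{2n}$, of the covering
numbers of $\{(g(\bm x_1),\dots,g(\bm x_{2n})):g\in\mcG\}$ at radius $1/n$ in the
maximum norm. We write $\|\cdot\|$ for the $L^2$ norm under the law of $\bX$, and
impose the following conditions.

\begin{enumerate}
\item[(A1)] Kernel: $K$ is a probability density of bounded variation,
continuous and positive at $0$, with $U_2=\int t^2K(t)\,dt<\infty$.
\item[(A2)] Bandwidth: $h\le1$ and $nh\ge3$.
\item[(A3)] Density: $\mcR(g^*)$ is finite, $D(t)\le Lt^2$ for some $L$ and all
$t$, and $\mbE|\epsilon|^p<\infty$ for some $p>0$.
\item[(A4)] Function class: $\|g^*\|_\infty\le\mcB$ and $\|g\|_\infty\le\mcB$
for all $g\in\mcG$.
\end{enumerate}

These correspond to Conditions (C1)--(C4) of \citet{wang2023}. Their (C1) asks
for a kernel with integral one, mean zero and a bounded second derivative. Such
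a kernel satisfies (A1) if $U_2<\infty$ and if $K\ge0$ and $K(0)>0$, which
ensure that the logarithms in \eqref{est} are finite. Indeed, then
$|K'|\le(2\|K''\|_\infty K)^{1/2}$, and $\sqrt K$ is integrable by the
Cauchy--Schwarz inequality. Their (C2) is $h\to0$ and $nh\to\infty$, which gives
(A2) for large $n$. Their (C4) gives (A4).

Their (C3) asks that $f$ be twice continuously differentiable and bounded away
from zero on its support. Condition (A3) replaces it. The bound on $D$ holds
whenever $f>0$ and $(\log f)''\ge-L$, because then
\[
D(t)\le D(t)+D(-t)
=\mbE\{2\log f(\epsilon)-\log f(\epsilon-t)-\log f(\epsilon+t)\}\le Lt^2 .
\]
Hence (A3) covers normal errors, finite normal mixtures, logistic errors and all
Student laws.

We write $A\preceq B$ if $A\le cB$ with $c$ depending only on $f$, $p$, $K$ and
$\mcB$, and we put
\[
\eta_n=\Big\{\frac{\log(nh)}{nh}\Big\}^{p/(p+1)} .
\]

\begin{thm}\label{main}
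Assume (A1)--(A4), and let $a_n=n^{-1}\sum_i(g^*-\hat g)(\bX_i)$. Then
\begin{equation}\label{bound}
\mbE\{\mcR(\hat g+a_n)-\mcR(g^*)\}\preceq
\frac{\log\mcN_{2n}}{n}+\inf_{g\in\mcG}\{\mcR(g)-\mcR(g^*)\}+h^2+\eta_n .
\end{equation}
If $p\ge2$ and $\mbE\epsilon=0$, the same bound holds for
$\mbE\{\mcR(\tilde g)-\mcR(g^*)\}$.
\end{thm}

For comparison, let $g^*_\mcG$ minimize $\mcR$ over $\mcG$. Theorem~2 of
\citet{wang2023} states that, under (C1)--(C4), the expected excess risk of
$\hat g$ is at most a constant times
\begin{equation}\label{original}
\frac{\log\mcN_{2n}}{n}+\{\mcR(g^*_\mcG)-\mcR(g^*)\}
+\|g^*_\mcG-g^*\|_\infty^2+h^2 .
\end{equation}
The bound \eqref{bound} has no term in the supremum norm, but it has $\eta_n$.
This remainder tends to zero under (C2), and it can be dropped for the usual
bandwidths.

\begin{corollary}\label{cor1}
Assume (A1)--(A4) with $p\ge2$ and $\mbE\epsilon=0$. If $nh^{3+2/p}\ge\log n$,
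and in particular if $nh^4\ge\log n$, then the expected excess risk of
$\tilde g$ is at most a constant times \eqref{original}.
\end{corollary}

When $g^*$ is $\beta$-H\"older smooth, ReLU networks of suitable size meet the
two requirements on $\mcG$ in the next statement \citep{schmidt2020,jiao2023}.

\begin{corollary}\label{cor2}
Assume (A1)--(A4) with $p\ge2$ and $\mbE\epsilon=0$. Suppose that
$n^{-1}\log\mcN_{2n}$ and $\inf_{g\in\mcG}\|g-g^*\|^2$ are both
$O\big(n^{-2\beta/(2\beta+d)}(\log n)^s\big)$ for some $s\ge1$. If
$\beta\le pd/(p+2)$ and $h=n^{-\beta/(2\beta+d)}$, then
\[
\mbE\{\mcR(\tilde g)-\mcR(g^*)\}=O\big(n^{-2\beta/(2\beta+d)}(\log n)^s\big).
\]
\end{corollary}

\citet{wang2023} state such a rate for all $\beta$. We obtain it only in the
range above. The reasons for changing their theorem are as follows.

\begin{prop}\label{prop}
Let $d=1$ and let $\bX$ be uniform on $[0,1]$.
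\begin{enumerate}
\item[(i)] No density is continuous on $\mbR$ and bounded away from zero on its
support. Thus (C3), read literally, never holds.
\item[(ii)] If (C3) requires smoothness only on the support, it admits uniform
errors. For these errors and any network class, no estimator has expected excess
risk bounded by a multiple of \eqref{original} for all constant $g^*\in\mcG$.
\item[(iii)] For normal errors and a class of constant functions, a minimizer
$\hat g$ can have excess risk bounded away from zero while \eqref{original}
tends to zero.
\item[(iv)] For normal errors there are a kernel satisfying (C1) and (A1),
bandwidths satisfying (C2), and classes of two affine functions for which
\eqref{original} is $O(1/n)$, while
\[
\mbE\{\mcR(\hat g+a)-\mcR(g^*)\}\succeq n^{-2/3}(\log n)^{-21}
\]
for all large $n$ and every random intercept $a$.
\end{enumerate}
\end{prop}

Parts (i) and (ii) concern the original setting and show that (C3) has to be
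replaced. Parts (iii) and (iv) use small subclasses of networks. They show that
neither $a_n$ nor $\eta_n$ can be deleted from Theorem~\ref{main}.

\section{Concluding Remarks}

Two facts about the estimated likelihood suffice for its risk bound: its
logarithm is large on average at a good approximation of $g^*$, and its weighted
integral over all residual vectors is small. Neither requires the kernel
estimator to be close to $f$ at any point. This is why no lower bound on $f$, no
expansion of the logarithm and no theory of $U$-processes is needed.

Three questions remain. First, we do not claim that $\eta_n$, or the moment
condition behind it, is sharp, and a smaller remainder would widen the range of
Corollary~\ref{cor2}. Second, we have not proved Proposition~\ref{prop}(iv) for
the class of all networks of a given architecture. Third, for errors of infinite
variance \eqref{bound} controls $\hat g$ only up to a constant, and a robust
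intercept should take the place of \eqref{centred}.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Lemmas}

Assume (A1)--(A4). Put $M=\sup K_h$ and $T=\eta_n^{-1/p}\ge1$, so that
\[
T^{-p}=\frac{T\log(nh)}{nh}=\eta_n\ge\frac1n .
\]
Let $H(t)$ be the distance in $L^2(\mbR)$ between $\sqrt f$ and its translate by
$t$. The first lemma is a standard fact about translation families.

\begin{lemma}\label{shift}
There is $\kappa>0$, depending only on $f$ and $\mcB$, such that
$\kappa t^2\le H(t)^2\le D(t)$ for $|t|\le4\mcB$.
\end{lemma}

\begin{proof}
The second inequality follows from $-\log x\ge2(1-\sqrt x)$. Since $H(t)^2\to2$
as $|t|\to\infty$, there is $A>0$ with $H(t)\ge1$ for $|t|\ge A$. For $t\ne0$
and $j=\lceil A/|t|\rceil$, the triangle inequality gives
$1\le H(jt)\le jH(t)$. Hence $H(t)\ge|t|/(A+|t|)$.
\end{proof}

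Next we bound the criterion at a fixed function. The first step is a kernel
version of the familiar bound on $\mbE\{1/(1+N)\}$ for binomial $N$
\citep[Lemma~4.1]{gyorfi2002}.

\begin{lemma}\label{fixed}
For each $g\in\mcG$,
$\ \mbE\hat\mcR_n(g)-\mcR(g^*)\preceq\mcR(g)-\mcR(g^*)+h^2+\eta_n$.
\end{lemma}

\begin{proof}
Write $\Delta=g-g^*$ and $r_i=\epsilon_i-\Delta(\bX_i)$. Let $U$ have density
$K$ and let $\bX'$ be a copy of $\bX$, independent of each other and of the
sample. Fix $t$ and put $W_j=K_h(r_j-t)$. These variables are independent and
identically distributed in $[0,M]$, with mean
$q(t)=\mbE f(t+\Delta(\bX')+hU)$. By independence and symmetry, with $0/0=0$,
\[
q(t)\,\mbE\frac{n}{M+W_2+\dots+W_n}\le\mbE\frac{nW_1}{W_1+W_2+\dots+W_n}\le1 .
\]
Two applications of Jensen's inequality give
\[
\mbE\log\frac{n}{M+W_2+\dots+W_n}\le-\log q(t)
\le-\mbE\log f\big(t+\Delta(\bX')+hU\big).
\]
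Integrate $t$ against the law of $r_1$. Fubini's theorem applies because
$\mbE|\log\{f(\epsilon)/f(\epsilon-s)\}|\le D(s)+2$ for all $s$. The right side
becomes
\[
\mcR(g^*)+\mbE D\big(\Delta(\bX_1)-\Delta(\bX')-hU\big)
\le\mcR(g^*)+L\big(2\|\Delta\|^2+U_2h^2\big),
\]
and $\kappa\|\Delta\|^2\le\mcR(g)-\mcR(g^*)$ by \eqref{excess} and
Lemma~\ref{shift}. If $K$ is largest at $0$, as the Gaussian kernel is, the left
side becomes $\mbE\hat\mcR_n(g)$ and we are done.

For other kernels, we have replaced the diagonal terms $K_h(0)$ in
$\hat\mcR_n(g)$ by $M$. This lowers $\hat\mcR_n(g)$ by at most
$n^{-1}\sum_iM/S_i$, where $S_i=\sum_jK_h(r_j-r_i)$. Choose $b>0$ with $K\ge b$
on $[-b,b]$, and cut $\mbR$ into intervals of length $bh$. If the interval
containing $r_i$ holds $\nu$ residuals, then $S_i\ge\nu b/h$. So $\sum_iM/S_i$
is at most a constant times the number of occupied intervals, which is
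$\preceq T/h+\#\{i:|r_i|>T\}$. By Markov's inequality its expectation is
$\preceq T/h+nT^{-p}\preceq n\eta_n$.
\end{proof}

We now enlarge the estimated likelihood slightly, to allow for rounding to a
net, and multiply it by a weight that makes it integrable. For $r\in\mbR^n$ let
\[
Q(r)=\prod_{i=1}^n\Big\{\frac{w(r_i)}{n}\sum_{j=1}^nk(r_j-r_i)\Big\},\qquad
k(t)=\sup_{|s|<3/n}K_h(t+s),\qquad w(t)=e^{-|t/T|^p},
\]
and let $Z=\int_{\mbR^n}Q(r)\,dr$. The facts on random mappings used in the next
proof are classical \citep{harris1960}.

\begin{lemma}\label{integral}
$\log Z\preceq n\eta_n$.
\end{lemma}

\begin{proof}
Let $\alpha=\int k$ and $m=\lceil M\int w\rceil$, so that
$T/h\preceq m\preceq T/h$. The difference $k(t)-K_h(t)$ is at most the variation
of $K_h$ on $[t-3/n,t+3/n]$. Thus $1\le\alpha\le1+6V/(nh)$, where $V$ is the
total variation of $K$. Expanding the product gives
\[
Q(r)=\frac1{n^n}\sum_{\varphi}\prod_{i=1}^nw(r_i)\,k(r_{\varphi(i)}-r_i),
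\]
where $\varphi$ runs over all maps of $\{1,\dots,n\}$ into itself.

Suppose that the graph with edges $i\to\varphi(i)$ has $c(\varphi)$ cycles,
fixed points included. Choose one root on each cycle. Bound $k$ by $M$ in the
factor of each root, and $w$ by $1$ in all other factors. The edges that remain
form a forest directed towards the roots. Integrate from the leaves inwards:
each non-root contributes $\alpha$ and each root at most $m$. Hence
$Z\le\alpha^n\,\mbE m^{c(\varphi)}$ for a uniformly random map $\varphi$.

Given the set of points that lie on cycles, say of size $\ell$, the map acts on
it as a uniform permutation, since any permutation of this set can be
substituted without changing $\varphi$ elsewhere. The sum of $m^{c(\pi)}$ over
the permutations $\pi$ of $\ell$ points is $m(m+1)\cdots(m+\ell-1)$, as one sees
by inserting the points one at a time. Therefore
\[
\mbE m^{c(\varphi)}\le\max_{\ell\le n}\binom{\ell+m-1}{\ell}
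\le\binom{n+m}{m}\le\{e(1+n/m)\}^m .
\]
It follows that
$\log Z\le6V/h+m\log\{e(1+n/m)\}\preceq(T/h)\log(nh)=n\eta_n$.
\end{proof}

The last lemma uses nothing about $Q\ge0$ except its integral. Let
$\sigma_1,\dots,\sigma_n$ be independent fair bits, independent of
$\bm\epsilon=(\epsilon_1,\dots,\epsilon_n)$. For an array
$u=(u_{i0},u_{i1})_{i\le n}$ write
$u_\sigma=(u_{1\sigma_1},\dots,u_{n\sigma_n})$.

\begin{lemma}\label{swap}
For every fixed $u\in[-2\mcB,2\mcB]^{2n}$, the variable
\[
\Lambda(u)=\exp\Big\{\frac\kappa8\sum_{i=1}^n(u_{i0}-u_{i1})^2\Big\}
\Big\{\frac{Q(\bm\epsilon-u_\sigma)}{\prod_if(\epsilon_i)}\Big\}^{1/2}
\]
satisfies $\mbE\Lambda(u)\le\sqrt Z$.
\end{lemma}

\begin{proof}
Substitute $r=\bm\epsilon-u_\sigma$, average over $\sigma$, and then use the
Cauchy--Schwarz inequality and the parallelogram law:
\begin{align*}
\mbE\Big\{\frac{Q(\bm\epsilon-u_\sigma)}{\prod_if(\epsilon_i)}\Big\}^{1/2}
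&=\int\sqrt{Q(r)}\,\prod_{i=1}^n
\frac{\sqrt{f(r_i+u_{i0})}+\sqrt{f(r_i+u_{i1})}}{2}\,dr\\
&\le\sqrt Z\,\prod_{i=1}^n\Big\{1-\frac{H(u_{i0}-u_{i1})^2}{4}\Big\}^{1/2}.
\end{align*}
Now apply $1-x\le e^{-x}$ and Lemma~\ref{shift}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Draw $2n$ independent copies $(\bX_{i0},\bX_{i1})_{i\le n}$ of $\bX$,
independently of $(\sigma,\bm\epsilon)$. Set $\bX_i=\bX_{i\sigma_i}$,
$\bX_i'=\bX_{i,1-\sigma_i}$ and $Y_i=g^*(\bX_i)+\epsilon_i$. This produces a
sample from \eqref{model}, together with copies $\bX_i'$ of $\bX$ that are
independent of it. Put
\[
\hat\Delta=\hat g-g^*,\qquad
\Gamma=\frac1n\sum_{i=1}^n\{\hat\Delta(\bX_i')-\hat\Delta(\bX_i)\}^2 .
\]
For each $\bm x$, convexity gives
$\{\hat\Delta(\bm x)+a_n\}^2\le
n^{-1}\sum_i\{\hat\Delta(\bm x)-\hat\Delta(\bX_i)\}^2$. By \eqref{excess} and
(A3), therefore,
\begin{equation}\label{reduce}
\mbE\{\mcR(\hat g+a_n)-\mcR(g^*)\}\le L\,\mbE\|\hat\Delta+a_n\|^2
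\le L\,\mbE\Gamma .
\end{equation}

To bound $\mbE\Gamma$, fix the $2n$ points $\bX_{is}$, and let $\mbE_0$ denote
expectation over $(\sigma,\bm\epsilon)$. The arrays
$((g-g^*)(\bX_{is}))_{i,s}$, $g\in\mcG$, have a $1/n$-net
$\mcU\subset[-2\mcB,2\mcB]^{2n}$ with at most $\mcN_{2n}$ elements, which does
not depend on $(\sigma,\bm\epsilon)$. Let $\hat u\in\mcU$ be nearest to the array
of $\hat g$. By Jensen's inequality and Lemma~\ref{swap},
\begin{equation}\label{union}
\mbE_0\log\Lambda(\hat u)\le\log\sum_{u\in\mcU}\mbE_0\Lambda(u)
\le\log\mcN_{2n}+\tfrac12\log Z .
\end{equation}

Each coordinate of $\bm\epsilon-\hat u_\sigma$ is within $1/n$ of the
corresponding residual $r_i(\hat g)$. Hence the definitions of $k$ and $w$ give
\[
-\log Q(\bm\epsilon-\hat u_\sigma)
\le n\hat\mcR_n(\hat g)+T^{-p}\sum_{i=1}^n(|\epsilon_i|+2\mcB)^p .
\]
Also $n^{-1}\sum_i(\hat u_{i0}-\hat u_{i1})^2\ge\Gamma/2-4/n^2$, and
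$\hat\mcR_n(\hat g)\le\hat\mcR_n(g)$ for every $g\in\mcG$. Insert these three
inequalities into \eqref{union}, multiply by $2/n$, and average over the $2n$
points. Since $\mbE\log f(\epsilon)=-\mcR(g^*)$, we obtain
\[
\frac\kappa8\,\mbE\Gamma\le\frac{2\log\mcN_{2n}+\log Z}{n}
+\big\{\mbE\hat\mcR_n(g)-\mcR(g^*)\big\}
+\eta_n\,\mbE(|\epsilon|+2\mcB)^p+\frac{\kappa}{n^2}.
\]
Lemmas~\ref{fixed} and~\ref{integral}, together with \eqref{reduce}, give
\eqref{bound}.

Finally, $\tilde g-g^*=\hat\Delta+a_n+n^{-1}\sum_i\epsilon_i$. If $p\ge2$ and
$\mbE\epsilon=0$, then
\[
\mbE\{\mcR(\tilde g)-\mcR(g^*)\}\le L\,\mbE\|\tilde g-g^*\|^2
\le2L\big(\mbE\Gamma+\mbE\epsilon^2/n\big),
\]
and $1/n\le\eta_n$. \qed

\subsection{Proofs of the corollaries}

If $nh^{3+2/p}\ge\log n$, then $\log(nh)/(nh)\le h^{2(p+1)/p}$, that is,
$\eta_n\le h^2$. This proves Corollary~\ref{cor1}. In Corollary~\ref{cor2} we
have $nh=n^{(\beta+d)/(2\beta+d)}$, and the condition on $\beta$ says that
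$(\beta+d)p/(p+1)\ge2\beta$. Thus $\eta_n\le n^{-2\beta/(2\beta+d)}\log n$. It
remains to use $\mcR(g)-\mcR(g^*)\le L\|g-g^*\|^2$ in Theorem~\ref{main}. \qed

\subsection{Proof of Proposition \ref{prop}}

Nothing in this subsection is used above.

\medskip\noindent
(i) For such a density, $\{f>0\}=\{f\ge c\}$ for some $c>0$. This set is open,
closed and nonempty, so it is $\mbR$. Then $f$ is not integrable.

\medskip\noindent
(ii) Let $\epsilon$ be uniform on $[-1,1]$. Then $D(t)=\infty$ for $t\ne0$, so an
estimator with finite expected excess risk must, with probability one, equal
$g^*$ almost everywhere. Take $g^*=0$ or $g^*=b$, where $0<b<\min(1,\mcB)$. Both
constants lie in $\mcG$, so \eqref{original} is finite in both cases. The two
laws of the sample agree on the event that all $Y_i$ lie in $[b-1,1]$, and this
event has positive probability. No estimator is therefore almost surely correct
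under both.

\medskip\noindent
(iii) Let $\epsilon$ be standard normal, let $g^*=0$, and let $\mcG$ consist of
the constants in $(-\mcB,\mcB)$. Every member of $\mcG$ minimizes $\hat\mcR_n$.
The choice $\hat g=\mcB/2$ has excess risk $\mcB^2/8$, whereas \eqref{original}
is $O(n^{-1}\log n+h^2)$.

\medskip\noindent
(iv) Let $\epsilon$ be standard normal, let $g^*=0$, and for large $n$ take
\[
K(t)=\tfrac{35}{32}(1-t^2)_+^3,\quad h=\frac{\log\log n}{n},\quad
\delta=n^{-1/3},\quad\mcG=\{0,\ x\mapsto\delta(2x-1)\}.
\]
Then \eqref{original} is $O(1/n)$. Put $\xi_i=2\bX_i-1$,
$r_i=\epsilon_i-\delta\xi_i$ and
\[
F(r)=\sum_i\log\sum_jK\{(r_j-r_i)/h\},\qquad W=F(r)-F(\bm\epsilon).
\]
If $W>0$, then $\hat g$ is the nonzero member of $\mcG$, and
$\mcR(\hat g+a)-\mcR(g^*)\ge\delta^2/6$ for all $a$. It suffices to show that
$\mbP(W>0)\succeq(\log n)^{-21}$. We do so by showing that the fluctuations of
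$W$ exceed its mean. Write $W_0=W-\mbE W$ and
$\|W_0\|_q=(\mbE|W_0|^q)^{1/q}$.

\medskip\noindent{\it Upper moments.}
Add a point $t$ to a configuration of $n-1$ points. Its own term in $F$ lies
between $\log K(0)$ and $\log\{nK(0)\}$. Other terms change only for points in
$[t-h,t+h]$. Split this range into four intervals of length $h/2$. If one of
them holds $\nu$ points, the term of each rises by at most
$K(0)/\{\nu K(1/2)\}$. Moving one point therefore changes $F$ by $O(\log n)$.
The inequality of \citet{mcdiarmid1989} states that a function of $n$
independent variables, which changes by at most $c$ when any one of them is
changed, deviates from its mean by more than $x$ with probability at most
$2\exp\{-2x^2/(nc^2)\}$. Hence
\[
\{\Var F(\bm\epsilon)\}^{1/2}+\|W_0\|_4\preceq\sqrt n\log n .
\]

\noindent{\it Mean.}
The likelihood ratio of the law of $r$ to that of $\bm\epsilon$ has variance
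\[
\big(\mbE e^{\delta^2\xi_1\xi_2}\big)^n-1=\{1+O(\delta^4)\}^n-1=O(n^{-1/3})
\]
under the latter law. Since $\mbE W$ is the covariance of this ratio with
$F(\bm\epsilon)$, we get $|\mbE W|\preceq n^{1/3}\log n$.

\medskip\noindent{\it Variance.}
Cut $\mbR$ into cells $[\ell h,(\ell+1)h)$, let $J_i=\lfloor r_i/h\rfloor$, and
let $\mcF$ be generated by all $\epsilon_i$ and $J_i$. Given $\mcF$, the $r_i$
are independent, and $r_i$ is uniform on the part of its cell that lies in
$[\epsilon_i-\delta,\epsilon_i+\delta]$. Call $i$ {\it free} if this part is the
whole cell; this is so when $|\xi_i|\le1/2$. Call $i$ {\it good} if it is free,
some free $j$ has $J_j=J_i+1$, and no third index falls in the four cells
$J_i-1,\dots,J_i+2$. These events belong to $\mcF$.

For good $i$, the variable $W$ depends on $r_i$ only through the summand
$2\log[K(0)+K\{(r_j-r_i)/h\}]$. Up to an $\mcF$-measurable term,
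$\mbE(W\mid\mcF,r_i)$ therefore equals $\psi(r_i/h-J_i)$, where
\[
\psi(u)=2\int_0^1\log\{K(0)+K(1+v-u)\}\,dv .
\]
This fixed function is strictly increasing on $[0,1]$, so it has a variance
$v_0>0$ under the uniform law. Centered functions of different $r_i$ are
conditionally orthogonal, and Bessel's inequality gives
$\Var(W\mid\mcF)\ge v_0\,\#\{\text{good }i\}$.

The density of $r_i$ is at most $1$, and the part of it contributed by
$\{|\xi_i|\le1/2\}$ is bounded away from zero on $[-2,2]$. Restricting to
$|r_i|\le1$ and summing over the choice of $j$,
\[
\mbP(i\text{ is good})\succeq(n-1)h(1-4h)^{n-2}\succeq e^{-5nh}=(\log n)^{-5}.
\]
Thus $\|W_0\|_2^2\succeq n(\log n)^{-5}$.

\medskip\noindent{\it Conclusion.}
By H\"older's inequality,
$\|W_0\|_1\ge\|W_0\|_2^3/\|W_0\|_4^2\succeq\sqrt n(\log n)^{-19/2}$. Hence
$\mbE W_+\ge\|W_0\|_1/2-|\mbE W|\succeq\sqrt n(\log n)^{-19/2}$, and the
Cauchy--Schwarz inequality gives
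$\mbP(W>0)\ge(\mbE W_+)^2/\mbE W^2\succeq(\log n)^{-21}$. \qed

\end{document}
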